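# Keeping 1 − 1/e under Constant-Factor Weight Errors, and its Application to Linear Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A diversified retrieval system maximizes a weighted sum of submodular functions whose weights it knows only approximately. Computation limits it to a fraction $1-1/e$ of the optimum, and an uncertainty factor $\kappa$ in the weights limits it to $1/\kappa$. We prove that these two losses do not compound. For all monotone submodular basis functions and every matroid constraint, the optimal polynomial-time ratio is $\min\{1-1/e,\,1/\kappa\}$. In particular, the full $1-1/e$ guarantee survives weight errors up to a factor of $e/(e-1)\approx1.58$, and this threshold is sharp. We also determine, for every finitely supported distribution of a weight, the optimal ratio of one unpersonalized slate against the fully personalized optimum. As an application, we give linear submodular bandit algorithms with bounded or logarithmic regret against each day's optimum. They apply when clicks identify topics, even if preferences fluctuate adversarially within a constant factor.

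## 1 Introduction

Yue and Guestrin [18] model a user's utility for a slate of articles as a weighted sum of known submodular functions, one per topic. Their algorithm learns the weights from clicks, and its guarantee approaches $1-1/e$ times the optimum as the estimation error vanishes. Behind this result lies a more basic question: *how well must a system know its user before it can guarantee $1-1/e$?* The answer depends on how two obstacles interact.

**Challenge 1: computation.** Even with exact weights, no efficient algorithm improves on the ratio $1-1/e$ [13, 7].

**Challenge 2: uncertainty about the user.** Suppose the system holds an estimate $\hat w$ with $\hat w\le w\le\kappa\hat w$, where $w$ is the true weight vector. Even with unlimited computation it cannot guarantee more than $1/\kappa$.

Known guarantees pay for both obstacles. Any $(1-1/e)$-approximation run on $\hat w$ yields $(1-1/e)/\kappa$. The analysis of greedy selection with approximate steps [9] improves this to $1-e^{-1/\kappa}$, the best earlier bound we know of. Both bounds fall below $1-1/e$ as soon as $\kappa>1$. One might expect this to be necessary, since a tight approximation ratio appears to leave no room for error.

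We show that only the larger of the two losses has to be paid.

| Uncertainty $\kappa$ | 1 | 1.25 | $e/(e-1)$ | 2 |
|---|---|---|---|---|
| Earlier guarantee, $1-e^{-1/\kappa}$ | 0.632 | 0.551 | 0.469 | 0.393 |
| This paper (optimal) | 0.632 | 0.632 | 0.632 | 0.500 |

Our algorithm, TOPICSCHEDULE, does not need to know $\kappa$. For general basis functions, the linear model of [18] is essential: every efficient algorithm that sees only the estimated total utility falls below $1-1/e$ for every $\kappa>1$. For probabilistic coverage, a second algorithm attains the optimal ratio without knowing the topics at all.

As a case study we return to the bandit problem. Since constant accuracy suffices, a learner that can probe individual topics may stop learning after a fixed number of probes. It also pays nothing for moderate violations of realizability.

## 2 Submodular Information Coverage Models

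Throughout, $\alpha=1-1/e$ and $\kappa^*=1/\alpha=e/(e-1)$. There are $n$ articles and $d$ topics. Topic $i$ has a monotone submodular function $F_i$ with $F_i(\emptyset)=0$, available through a value oracle. A user with weights $w\in\mathbb R_+^d$ has utility

$$F(A|w)=\sum_{i=1}^d w_iF_i(A).\tag{1}$$

The feasible slates are the independent sets $\mathcal I$ of a matroid, given by an independence oracle. The main example is $|A|\le L$. We discard infeasible singletons and write $OPT(w)=\max_{A\in\mathcal I}F(A|w)$.

**Example: Probabilistic Coverage.** In the model of [6, 18], article $a$ covers topic $i$ independently with probability $P(i|a)$, so that

$$F_i(A)=1-\prod_{a\in A}\bigl(1-P(i|a)\bigr).\tag{2}$$

**Linear Upper Bounds.** Let $\Delta_i(a|R)=F_i(R\cup\{a\})-F_i(R)$. For all sets $O$ and $R$, monotonicity and submodularity give

$$F_i(O)\le F_i(R)+\sum_{a\in O}\Delta_i(a|R).\tag{3}$$

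**Fractional Slates.** For $z\in\mathbb R_+^n$, let the random set $R(z)$ contain each article $a$ independently with probability $1-e^{-z_a}$. We define $H_i$, and differentiate it, as follows:

$$H_i(z)=\mathbf E\,F_i(R(z)),\qquad \partial_aH_i(z)=\mathbf E\,\Delta_i(a|R(z)).\tag{4}$$

**Rounding.** Let $\mathcal P$ be the convex hull of the indicator vectors of $\mathcal I$. Given $y\in\mathcal P$ and only the matroid, randomized pipage or swap rounding [3, 4] returns a slate $A\in\mathcal I$ in polynomial time. For every monotone submodular $f$ it satisfies $\mathbf Ef(A)\ge\mathbf Ef(S_y)$, where $S_y$ contains each $a$ independently with probability $y_a$. Since $y_a\ge1-e^{-y_a}$,

$$\mathbf E\,F_i(A)\ge H_i(y)\quad\text{for all } i.\tag{5}$$

## 3 Problem Formulation

The algorithm outputs a random slate $A\in\mathcal I$ without seeing the true weights. Its competitor sees the weights and has unlimited time. We consider two kinds of prior knowledge.

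- **Interval model.** The algorithm receives $\hat w$. It has ratio $\rho$ at uncertainty $\kappa$ if $\mathbf EF(A|w)\ge\rho\,OPT(w)$ for every $w$ with $\hat w\le w\le\kappa\hat w$.
- **Population model.** The weight vector $W$ is random. The algorithm receives the marginal law $\nu_i$ of each $W_i$, which has finite support. It has ratio $\rho$ if $\mathbf EF(A|W)\ge\rho\,\mathbf E\,OPT(W)$ for every joint law with these marginals.

Topics whose weight is known to be zero are deleted.

## 4 Algorithm and Main Results

The continuous greedy analysis [3] assembles a fractional slate over the time interval $[0,1]$ and credits progress at time $s$ with the factor $e^{s-1}$. The value of the finished slate does not depend on the order of assembly. Each topic can therefore be analyzed along *its own* order, with extra credit going to the scenario in which that topic is heavy. TOPICSCHEDULE turns this observation into an algorithm with three components.

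**Splitting the Slate.** Topic $i$ has at most $m$ possible weights $\omega_{ij}$, called levels, and a set $\Pi_i$ of allowed distributions over them.

- In the interval model, the levels are $\hat w_i$ and $\kappa^*\hat w_i$, and all distributions are allowed.
- In the population model, the levels are the support of $\nu_i$, and $\Pi_i=\{\nu_i\}$.

The state $\xi=(y,(p_{ij},y_{ij})_{i,j})$ ranges over the polytope

$$K=\Bigl\{\xi:\ y\in\mathcal P,\ \text{ and for each } i:\ p_i\in\Pi_i,\ \ y_{ij}\in\mathbb R_+^n,\ \ \sum_jy_{ij}=y\Bigr\}.$$

The block $y_{ij}$ is the part of $y$ that serves the scenario $w_i=\omega_{ij}$. Different topics may split $y$ in unrelated ways, which keeps the dimension polynomial.

**Scheduling Each Topic.** Fix a topic and omit its index. For an ordering $\pi$ of its levels, let $s_j^\pi$ and $z_j^\pi$ be the sums of $p_k$ and of $y_k$ over the levels $k$ that precede $j$. A *schedule* is a distribution $q$ over orderings. It gives level $j$ the *credit*

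$$c_j=\sum_\pi q_\pi c_j^\pi,\qquad c_j^\pi=\int_0^1e^{s_j^\pi+up_j-1}\,du.\tag{6}$$

The schedule is *$\rho$-balanced* if

$$\rho\,\omega_j\le c_j\sum_kp_k\omega_k\quad\text{for every } j.\tag{7}$$

To draw the *probe* $R_j$ of level $j$, sample $(\pi,u)$ with density $q_\pi e^{s_j^\pi+up_j-1}/c_j$, and then sample $R(z_j^\pi+uy_j)$.

**Updating the State.** Given the probes $R_{ij}$ and a sample $R_0$ of $R(y)$, define the linear functions

$$U_{ij}(p',y')=p'F_i(R_{ij})+\sum_ay'_a\,\Delta_i(a|R_{ij}),\tag{8}$$

$$\ell(\xi')=\sum_{i,j}\omega_{ij}\Bigl[\rho\,U_{ij}(p'_{ij},y'_{ij})-p'_{ij}F_i(R_0)\Bigr].\tag{9}$$

In expectation, $\ell$ is nonpositive at the current state, and at a competitor's state it bounds our shortfall against that competitor. Online gradient ascent therefore drives every shortfall to zero.

> **Algorithm 1** TOPICSCHEDULE
>
> 1. **input:** levels $\omega_{ij}$, sets $\Pi_i$, target $\rho$, iteration count $N$, step size $\eta$
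> 2. choose any $\xi\in K$
> 3. **for** $k=1,\dots,N$:
>    - record $y^{(k)}\leftarrow y$ and sample $R_0$
>    - for each topic, compute a $\rho$-balanced schedule and sample its probes
>    - form $\ell$ by (9), and replace $\xi$ by the Euclidean projection of $\xi+\eta\nabla\ell$ onto $K$
> 4. **return** the rounding of $y^{(k)}$ for a uniformly random $k$

Our main result concerns the interval model.

**Theorem 1.** *For every $\epsilon\in(0,\alpha)$, TOPICSCHEDULE with $\rho=\alpha$ runs in time $\mathrm{poly}(n,d,1/\epsilon)$ and returns a random $A\in\mathcal I$ with the following property. For every $\kappa\ge1$ and every $w$ with $\hat w\le w\le\kappa\hat w$,*

$$\mathbf E\,F(A|w)\ \ge\ \Bigl(\min\Bigl\{1-\frac1e,\ \frac1\kappa\Bigr\}-\epsilon\Bigr)\,OPT(w).$$

For the population model, let $X$ have law $\nu$ and define

$$\rho(\nu)=\min_{\theta\in\operatorname{supp}\nu}\ \frac{\bigl(1-e^{-\Pr(X\ge\theta)}\bigr)\,\mathbf EX}{\mathbf E\bigl[X\,\mathbf 1\{X\ge\theta\}\bigr]}.\tag{10}$$

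**Theorem 2.** *In the population model, TOPICSCHEDULE has ratio $\min_i\rho(\nu_i)-\epsilon$. It runs in time $\mathrm{poly}(n,d,1/\epsilon,1/p_{\min})$, where $p_{\min}$ is the smallest mass of an atom of any $\nu_i$.*

For example, let each $\log W_i$ be uniform on $[0,1]$, and discretize $W_i$ by its conditional means on intervals. Then (10) equals $\alpha$. One slate for the whole population thus has the same worst-case guarantee as running an optimal efficient algorithm separately for each user. The black-box bound for this example is $\alpha\,\mathbf EW_i/e=\alpha^2\approx0.40$.

For coverage models, the topics need not be known.

**Theorem 3.** *If every $F_i$ has the form (2), the guarantee of Theorem 1 can be attained using only value queries to $F(\cdot|\hat w)$. The running time is $C(\epsilon)\,\mathrm{poly}(n)$, independently of $d$.*

The next theorem shows that these results are tight.

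**Theorem 4.** *Let $\epsilon>0$. The following hold for randomized algorithms, already under a cardinality constraint.*

*(a) No algorithm has ratio $1/\kappa+\epsilon$ at uncertainty $\kappa$.*

*(b) For every finitely supported $\nu$ with positive mean there is a $d$ such that, when $W_1,\dots,W_d$ are independent with law $\nu$, no algorithm making $\mathrm{poly}(n)$ value queries has ratio $\rho(\nu)+\epsilon$.*

*(c) No algorithm whose only access to the basis functions is $\mathrm{poly}(n)$ queries to $F(\cdot|\hat w)$ has ratio $\frac{\kappa+e-2}{2\kappa+e-2}+\epsilon$ at uncertainty $\kappa$. This holds even for $d=3$.*

Polynomially many value queries cannot achieve $\alpha+\epsilon$ even for $\kappa=1$ [13]. Together with (a), this makes Theorem 1 optimal for every $\kappa$. The fraction in (c) is below $\alpha$ for all $\kappa>1$, so no algorithm that only plugs $\hat w$ into an optimizer can match Theorem 1.

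Theorems 1–3 are proved in Appendix A, and Theorem 4 in Appendix B.

## 5 Regret Analysis: Case Study in Linear Submodular Bandits

**Setting.** As in [18], day $t$ brings new articles with known basis functions $F_{t,i}$, which we assume take values in $[0,1]$. The learner shows an ordered slate of at most $L$ articles. Given everything before it, an article $a$ shown below the set $A$ is clicked with probability $\sum_iw_{t,i}\Delta_{t,i}(a|A)\le1$.

We do not assume that the weights are fixed. An adversary chooses $w_t\in[0,1]^d$ after seeing the past, subject only to

$$w_{t,i}\le\sigma\,w_{s,i}\quad\text{for all } s,t,i,$$

for a known $\sigma$. The realizable model of [18] has $\sigma=1$. With $\mathbf E_t$ denoting expectation over the learner's randomization on day $t$, the greedy regret is

$$\mathrm{Reg}_G(T)=\sum_{t=1}^T\Bigl[\alpha\,OPT_t(w_t)-\mathbf E_tF_t(A_t|w_t)\Bigr].\tag{11}$$

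The benchmark knows each day's weights.

**Feedback.** We use either of two ways to connect clicks with topics.

- *Anchor articles.* Every day, each topic $i$ has an article $a$ with $F_{t,j}(\{a\})=0$ for $j\ne i$ and $w_{t,i}F_{t,i}(\{a\})\ge\mu$, where $\mu>0$ is known. The learner sees ordinary clicks, and $L\le d$ as in [18].
- *Labeled clicks.* Each click names a topic, and a click labeled $i$ occurs with probability $w_{t,i}\Delta_{t,i}(a|A)$. The articles are unrestricted, and the constraint may be any matroid of rank at most $L$.

**Theorem 5.** *Fix $\sigma<\sqrt{\kappa^*}\approx1.257$ and $\delta\in(0,1)$. There are polynomial-time learners that satisfy the following with probability at least $1-\delta$, simultaneously for all $T$:*

*(a) with anchor articles, $\mathrm{Reg}_G(T)=O\bigl(\frac d\mu\log\frac{3d}\delta\bigr)$;*

*(b) with labeled clicks, $\mathrm{Reg}_G(T)=O\bigl(d\log\frac{3d}\delta\,\log(T+1)\bigr)$.*

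*The hidden constants depend only on $\sigma$.*

Neither bound depends on $L$ or $n$, and neither contains a misspecification term linear in $T$. The proof is in Appendix C.

## 6 Related Work

**Submodular Maximization.** The ratio $1-1/e$ for matroids is due to Calinescu, Chekuri, Pál and Vondrák [3], and the integrating factor in (6) comes from their analysis. With one level per topic, our algorithm is a form of non-oblivious local search [8] or boosted gradient ascent [19]. Bounding an approximation shortfall by a linear function and applying online learning is the approach of [19, 14]. The new ingredients here are the topic-specific splits and the balanced schedules.

Chekuri, Vondrák and Zenklusen [4] approximate several submodular objectives at once. Their method loses a factor $\alpha$ against the best common solution, which gives $\alpha/\kappa$ in our setting. Two earlier results avoid paying an extra factor of $\alpha$ in other contexts. Asadpour and Nazerzadeh [2] attain $\alpha$ nonadaptively against an adaptive optimum with independent random items. Sviridenko, Vondrák and Ward [16] lose nothing on a known linear part of the objective.

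**Inexact Objectives.** The closest earlier guarantee is that of Goundan and Schulz [9]. For arbitrary multiplicative errors in function values, Horel and Singer [11] give algorithms for errors of order $1/L$ and exponential lower bounds for constant errors. For additive errors, Aggarwal [1] obtains $\alpha$ on matroids with a loss proportional to the rank times the error. Errors in the weights are more structured, and our results show that they behave very differently.

**Bandit Learning.** LSBGREEDY [18] has regret $\tilde O(d\sqrt{LT})$ for fixed weights, with no assumption that topics are identifiable. For a fixed slate size, greedy exceeds $\alpha$ by a margin of order $1/L$. Quinn and Aggarwal [15] use such margins to obtain horizon-independent regret against a fixed set, with polynomial dependence on $n$ and $L$. Our tolerance to error does not shrink as $L$ grows. For exact regret in linear bandits, misspecification generally costs a term linear in $T$ [12].

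## 7 Discussion of Limitations and Future Work

**Scope of the Guarantee.** The guarantee holds in expectation, for weights that do not depend on the realized slate. It covers errors in the weights, but not errors in the basis functions.

**Identifiability.** Theorem 5 needs anchors or labels, so it does not subsume the regret bound of [18]. We do not know whether its condition $\sigma<\sqrt{\kappa^*}$ can be relaxed to $\sigma<\kappa^*$.

**Running Time.** Our iteration count is a large polynomial, and we have not bounded $C(\epsilon)$ in Theorem 3 explicitly. A fast combinatorial algorithm would be valuable.

## 8 Conclusion

We determined how much an efficient diversified retrieval system loses by not knowing its user's weights. Under interval uncertainty it pays only the larger of the computational and informational losses. Knowing each weight within a factor of $e/(e-1)$ therefore gives the same worst-case ratio as knowing it exactly.

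# Supplementary Material

## A Theoretical Analysis

The proofs of Theorems 1 and 2 have three stages.

- We express the value of a topic exactly in terms of its probes.
- We construct balanced schedules.
- We apply the regret bound of gradient ascent on $K$.

Appendix A.4 then proves Theorem 3.

### A.1 The Schedule Identity

In this subsection and the next we fix a topic and omit its index.

**Lemma 1.** *For every state and every schedule,*

$$H(y)=\sum_jc_j\,\mathbf E\,U_j(p_j,y_j)\qquad\text{and}\qquad\sum_jp_jc_j=\alpha.$$

*Proof.* Fix an ordering $\pi$ and write $z=z_j^\pi+uy_j$. Then

$$\frac{d}{du}\Bigl[e^{s_j^\pi+up_j-1}H(z)\Bigr]=e^{s_j^\pi+up_j-1}\bigl[p_jH(z)+\langle\nabla H(z),y_j\rangle\bigr].$$

Integrate over $u\in[0,1]$ and sum over $j$ in the order $\pi$. The left side telescopes to $H(y)-e^{-1}H(0)=H(y)$. After averaging over $\pi\sim q$, the $j$-th term on the right is $c_j\,\mathbf EU_j(p_j,y_j)$, by (4) and the definition of the probe. This also holds when $p_j=0$.

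The same calculation with $H$ replaced by the constant $1$ gives $\sum_jp_jc_j=1-e^{-1}$. □

### A.2 Constructing Balanced Schedules

The threshold $\kappa^*$ comes from the next lemma.

**Lemma 2.** *If there are two levels and $\omega_2=\kappa^*\omega_1$, then every distribution $(1-p,p)$ has an $\alpha$-balanced schedule.*

*Proof.* Let $\varphi(x)=\int_0^1e^{xu}du$. The ordering $(1,2)$ gives credits $e^{-1}\varphi(1-p)$ to level 1 and $\varphi(-p)$ to level 2.

The function $\log\varphi$ is convex by Hölder's inequality. Its increment over $[-p,1-p]$ is therefore at most its increment over $[0,1]$, which is $\log(e-1)$. Hence

$$\varphi(-p)\ \ge\ \kappa^*\,e^{-1}\varphi(1-p)\qquad(0\le p\le1).\tag{12}$$

So the ordering $(1,2)$ has $c_2^\pi\ge\kappa^*c_1^\pi$. The ordering $(2,1)$ has $c_2^\pi\le c_1^\pi$, because the exponent in (6) is nondecreasing along an ordering. Solving one linear equation gives a mixture of the two with $c_2=\kappa^*c_1$.

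The credits are now proportional to the levels. By $\sum_jp_jc_j=\alpha$ they equal $c_j=\alpha\omega_j/\sum_kp_k\omega_k$, which is (7) with equality. □

For more levels we use the following fact [5, 10]. Let $r$ be a monotone submodular function on $\{1,\dots,m\}$ with $r(\emptyset)=0$. The *marginal vector* of an ordering lists the increments of $r$ along it. If $x\ge0$ satisfies $\sum_{j\in J}x_j\le r(J)$ for all $J$, then $x$ is dominated by a convex combination of marginal vectors, and such a combination can be found in polynomial time.

**Lemma 3.** *For $p=\nu$, a $\rho(\nu)$-balanced schedule exists and can be found in polynomial time.*

*Proof.* Number the levels in decreasing order, and let $\bar\omega=\sum_jp_j\omega_j$. Put

$$x_j=\rho(\nu)\,p_j\omega_j/\bar\omega,\qquad r(J)=1-e^{-p(J)},\qquad p(J)=\sum_{j\in J}p_j.$$

The function $r$ is monotone and submodular.

Let $\Lambda$ be the piecewise linear function through the points $(\sum_{k\le j}p_k,\sum_{k\le j}x_k)$ for $j\ge0$. Since $x_j/p_j$ decreases in $j$, we have $\sum_{j\in J}x_j\le\Lambda(p(J))$ for every $J$. By (10), $\Lambda(s)\le1-e^{-s}$ at each breakpoint. The right side is concave, so this holds on all of $[0,1]$. Thus $\sum_{j\in J}x_j\le r(J)$ for all $J$.

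If $J$ is the set of levels that follow $j$ in $\pi$, then

$$p_jc_j^\pi=e^{-p(J)}-e^{-p(J)-p_j}=r(J\cup\{j\})-r(J).$$

The vectors $(p_jc_j^\pi)_j$ are therefore exactly the marginal vectors of $r$. The fact above gives a schedule with $p_jc_j\ge x_j$ for all $j$. Dividing by $p_j>0$ gives (7). □

### A.3 Bounding the Shortfall

A *competitor* is a random pair $(W,O)$, independent of the algorithm, such that $O\in\mathcal I$ and the law of each $W_i$ belongs to $\Pi_i$. It defines a point $\xi^*\in K$ by

$$y^*=\mathbf E\,\mathbf 1_O,\qquad p^*_{ij}=\Pr(W_i=\omega_{ij}),\qquad y^*_{ij}=\mathbf E\bigl[\mathbf 1_O\,\mathbf 1\{W_i=\omega_{ij}\}\bigr].$$

**Lemma 4.** *Condition on the current state $\xi$, and suppose all schedules are $\rho$-balanced. Then $\mathbf E\,\ell(\xi)\le0$, and every competitor satisfies*

$$\mathbf E\,\ell(\xi^*)\ \ge\ \rho\,\mathbf EF(O|W)-\sum_i\mathbf E[W_i]\,H_i(y).$$

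*Proof.* Let $\bar\omega_i=\sum_jp_{ij}\omega_{ij}$. Since $U_{ij}(p_{ij},y_{ij})\ge0$, condition (7) and Lemma 1 give

$$\sum_j\rho\,\omega_{ij}\,\mathbf EU_{ij}(p_{ij},y_{ij})\le\bar\omega_i\sum_jc_{ij}\,\mathbf EU_{ij}(p_{ij},y_{ij})=\bar\omega_iH_i(y).$$

The right side is the expectation of the terms subtracted for topic $i$ in (9). This proves the first claim.

For the second, fix the probes and apply (3) with $R=R_{ij}$. Multiply by $\mathbf 1\{W_i=\omega_{ij}\}$ and take the expectation over $(W,O)$:

$$\mathbf E\bigl[F_i(O)\,\mathbf 1\{W_i=\omega_{ij}\}\bigr]\le U_{ij}(p^*_{ij},y^*_{ij}).$$

Now multiply by $\rho\,\omega_{ij}$ and sum over $i$ and $j$. The claim follows because $\sum_j\omega_{ij}p^*_{ij}=\mathbf EW_i$ and $\mathbf EF_i(R_0)=H_i(y)$. □

**Lemma 5.** *Let $\Gamma=\sum_{i,j}\omega_{ij}\max_aF_i(\{a\})$, and suppose all schedules are $\rho$-balanced with $\rho\le1$. For a suitable $\eta$, the output $A$ satisfies, for every competitor,*

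$$\mathbf EF(A|W)\ \ge\ \rho\,\mathbf EF(O|W)-2n\Gamma\sqrt{3dmn/N}.$$

*Proof.* The set $K$ lies in a unit cube of dimension at most $3dmn$, so its diameter is at most $D=\sqrt{3dmn}$. Each marginal of $F_i$ is at most $\max_aF_i(\{a\})$, and each value is at most $n$ times that. Hence $\|\nabla\ell\|_2\le\|\nabla\ell\|_1\le2n\Gamma$.

Take $\eta=D/(2n\Gamma\sqrt N)$. For any sequence of linear functions with this gradient bound, projected gradient ascent guarantees [20]

$$\frac1N\sum_{k=1}^N\bigl[\ell_k(\xi^*)-\ell_k(\xi_k)\bigr]\le\frac{2n\Gamma D}{\sqrt N}.$$

Taking expectations and applying Lemma 4 to each iteration gives

$$\rho\,\mathbf EF(O|W)-\sum_i\mathbf E[W_i]\cdot\frac1N\sum_k\mathbf EH_i(y^{(k)})\le\frac{2n\Gamma D}{\sqrt N}.$$

By (5) and the independence of $A$ and $W$, the subtracted sum is at most $\mathbf EF(A|W)$. □

*Implementation.* Linear optimization over $K$ is easy. For each pair $(i,a)$, assign all of $y_a$ to the level with the largest coefficient. Then run the matroid greedy algorithm on the resulting article scores, and optimize each $p_i$ separately. Projections can therefore be computed to any inverse-polynomial accuracy in polynomial time, for instance by the Frank–Wolfe method.

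A feasible point within $\zeta$ of the exact projection adds at most $D\zeta/\eta$ to the bound in Lemma 5. An error of $\zeta$ in the credits adds $O(mn\Gamma\zeta)$. We absorb these finite-precision errors into $\epsilon$.

*Proof of Theorem 1.* Lemma 2 supplies the schedules. First let $\hat w\le w\le\kappa^*\hat w$. Choose $W_i\in\{\hat w_i,\kappa^*\hat w_i\}$ with mean $w_i$, and let $O$ be a fixed optimal slate for $w$. Then $\mathbf EF(O|W)=OPT(w)$ and $\mathbf EF(A|W)=\mathbf EF(A|w)$.

Singletons are feasible, so $\Gamma\le(1+\kappa^*)\,d\,OPT(w)\le3d\,OPT(w)$. Lemma 5 with $N=\lceil216n^3d^3/\epsilon^2\rceil$ gives

$$\mathbf EF(A|w)\ge(\alpha-\epsilon)\,OPT(w).\tag{13}$$

Now let $\hat w\le w\le\kappa\hat w$ with $\kappa>\kappa^*$. Put $w'=\min\{w,\kappa^*\hat w\}$ coordinatewise, so that $(\kappa^*/\kappa)w\le w'\le w$. Applying (13) to $w'$,

$$\mathbf EF(A|w)\ge(\alpha-\epsilon)\,OPT(w')\ge(\alpha-\epsilon)\frac{\kappa^*}\kappa\,OPT(w)\ge\Bigl(\frac1\kappa-\epsilon\Bigr)OPT(w).\qquad\square$$

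*Proof of Theorem 2.* Take $\rho=\min_i\rho(\nu_i)$. The smallest $\theta$ in (10) shows that $\rho\le\alpha$, and Lemma 3 supplies $\rho$-balanced schedules. Let $O$ be an optimal slate for $W$.

For every $i$ we have $\mathbf E[W_i]\max_aF_i(\{a\})\le\mathbf E\,OPT(W)$. Hence $\Gamma\le d\,\mathbf E\,OPT(W)/p_{\min}$. Also $m\le1/p_{\min}$. Lemma 5 with $N=\lceil12n^3d^3/(p_{\min}^3\epsilon^2)\rceil$ proves the claim. □

### A.4 Coverage Models with Unknown Topics

*Proof of Theorem 3.* It suffices to prove (13) for $\hat w\le w\le\kappa^*\hat w$, since the extension to larger $\kappa$ is unchanged.

The function (2) is the probability that $A$ meets a certain random set of articles. Hence

$$F(A|w)=\sum_Sv_S\,\mathbf 1\{A\cap S\ne\emptyset\},$$

where $S$ ranges over sets of articles and $v_S$ is a nonnegative linear function of $w$. The coefficients $\hat v_S$ for $\hat w$ thus satisfy $\hat v_S\le v_S\le\kappa^*\hat v_S$. Writing $H(y|w)=\sum_iw_iH_i(y)$ and $y(S)=\sum_{a\in S}y_a$, we have

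$$H(y|w)=\sum_Sv_S\bigl(1-e^{-y(S)}\bigr).$$

Let $g$ be the continuous function that equals $\varphi(-Y)=(1-e^{-Y})/Y$ on $[0,1]$, vanishes on $[1+\epsilon,\infty)$, and is linear in between. We claim that for $r\in[1,\kappa^*]$, real $Y\ge0$ and integer $Y^*\ge0$,

$$r\bigl[1-e^{-Y}-\alpha\mathbf 1\{Y^*\ge1\}\bigr]\ \ge\ g(Y)(Y-Y^*)-\epsilon(1-e^{-Y}).\tag{14}$$

Since $g\ge0$, it is enough to check $Y^*\in\{0,1\}$.

- If $Y^*=0$, use $Yg(Y)\le(1+\epsilon)(1-e^{-Y})$.
- If $Y^*=1$ and $Y\ge1$, the left side is nonnegative, while $g(Y)(Y-1)\le\alpha\epsilon\le\epsilon(1-e^{-Y})$.
- If $Y^*=1$ and $Y<1$, it suffices that $\kappa^*(e^{-Y}-e^{-1})\le(1-Y)g(Y)$. This is (12) with $p=Y$.

We next approximate $g$ by something that value queries can estimate. The function $x\mapsto g(-\log x)/x$ vanishes near $0$, so it is continuous on $[0,1]$. By Weierstrass's theorem it can be approximated from above, within $\epsilon$, by a polynomial. This gives a finite sum $\gamma(Y)=\sum_{k\ge1}\beta_ke^{-kY}$, depending only on $\epsilon$, with

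$$g(Y)\le\gamma(Y)\le g(Y)+\epsilon e^{-Y}.$$

As $Ye^{-Y}\le1-e^{-Y}$, inequality (14) remains true with $\gamma$ in place of $g$ and $2\epsilon$ in place of $\epsilon$.

Let $O$ be optimal for $w$. Apply this inequality with $Y=y(S)$, $Y^*=|O\cap S|$ and $r=v_S/\hat v_S$. Multiply by $\hat v_S$ and sum over all $S$ with $\hat v_S>0$:

$$H(y|w)-\alpha\,OPT(w)\ \ge\ \langle V(y),\,y-\mathbf 1_O\rangle-2\epsilon H(y|\hat w),$$

where

$$V_a(y)=\sum_{S\ni a}\hat v_S\,\gamma(y(S))=\sum_k\beta_k\,(\partial_aH)(ky|\hat w).$$

By (4), queries to $F(\cdot|\hat w)$ give an unbiased estimate of $V(y)$ with norm at most $\sqrt n\,\|\beta\|_1\max_aF(\{a\}|\hat w)$. Run gradient ascent on $\mathcal P$ with these estimates for $\lceil(n\|\beta\|_1/\epsilon)^2\rceil$ steps. Since $\mathcal P$ has diameter at most $\sqrt n$, the average of $\mathbf E\langle V(y),\mathbf 1_O-y\rangle$ over the iterates is at most $\epsilon\,OPT(w)$.

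By (5), $H(y|\hat w)\le OPT(w)$ for $y\in\mathcal P$. Rounding a uniformly random iterate therefore gives ratio $\alpha-3\epsilon$. Rescale $\epsilon$. □

## B Lower Bounds

The construction uses the symmetrization method of [17], with the hard function split into three topics.

Fix a small $\delta>0$ and a large integer $k$. Among $k^2$ articles, hide a uniformly random set $O$ of size $k$. For a set $S$, write

$$x=|S\setminus O|/k,\qquad b=|S\cap O|/k,\qquad s=x+b.$$

We use the following auxiliary functions.

- $\chi(s)=\max\{1-\delta s,0\}$.
- $D_1(x)=(2-x)/e$ for $x\le1$, and $D_1(x)=e^{-x}$ for $x\ge1$.
- $D_2(x)=e^{-x}-D_1(x)$.
- $\psi(b)=e^{-b}-1+b$ for $b\le\delta$, continued along its tangent for $b\ge\delta$. Note that $0\le\psi'\le\delta$.

Define

$$\begin{aligned}
G_1(S)&=\tfrac2e-\chi(s)\,D_1(x)\,(1-b),\\
G_2(S)&=1-\tfrac2e-\chi(s)\,D_2(x)\,(1-b),\\
G_3(S)&=3\delta-\chi(s)\,e^{-x}\bigl(\psi(b)+3\delta e^{-b}\bigr),
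\end{aligned}$$

and let $G=G_1+G_2+G_3$. Finally, put $\Phi(s)=(1+3\delta)(1-\chi(s)e^{-s})$. This function is concave and nondecreasing, and $\Phi(s)\le1-e^{-s}+4\delta$.

**Lemma 6.** *Each $G_i$ is monotone and submodular with $G_i(\emptyset)=0$. Moreover, $G_1(O)=2/e$ and $G_2(O)=1-2/e$. If $b\le\delta$ or $s\ge1/\delta$, then $G(S)=\Phi(s)$.*

*Proof.* Each factor in the three products is a nonnegative, nonincreasing, convex function of $s$, $x$ or $b$. For the last factor of $G_3$, monotonicity on $[0,1]$ follows from $\psi'\le\delta<3\delta/e$. Each factor is therefore a nonnegative, nonincreasing, supermodular set function.

This class is closed under products. Indeed, writing $S+a$ for $S\cup\{a\}$, the decrement

$$(fg)(S)-(fg)(S+a)=[f(S)-f(S+a)]\,g(S)+f(S+a)\,[g(S)-g(S+a)]$$

is nonnegative and nonincreasing in $S\not\ni a$. So each $G_i$ is monotone and submodular.

The stated values follow by substitution, using $1-b+\psi(b)=e^{-b}$ for $b\le\delta$ and $\chi(s)=0$ for $s\ge1/\delta$. □

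**Lemma 7.** *If an algorithm makes $\mathrm{poly}(k)$ queries to $G$, then with probability $1-o(1)$ as $k\to\infty$ its output has $b\le\delta$ or $s\ge1/\delta$. The same holds in every copy when the algorithm faces a fixed number of independent copies of $G$.*

*Proof.* Fix the algorithm's coins and answer every query by $\Phi(s)$. This determines a list of $\mathrm{poly}(k)$ sets, including the output, that does not depend on the hidden sets.

For a listed set with $s<1/\delta$, a union bound over the subsets of $O$ gives

$$\Pr(b>\delta)\le2^k\bigl(|S|/k^2\bigr)^{\delta k}\le2^k(\delta k)^{-\delta k}.$$

So with probability $1-o(1)$ every listed set has $b\le\delta$ or $s\ge1/\delta$. On that event, Lemma 6 shows that the real run coincides with the simulated one. □

*Proof of Theorem 4.* **(a)** Let $d=n$, $F_i(A)=\mathbf 1\{i\in A\}$, $L=1$ and $\hat w=(1,\dots,1)$. Some article is chosen with probability at most $1/n$. Give its topic weight $\kappa$ and all others weight $1$. The ratio is at most $(1+(\kappa-1)/n)/\kappa$.

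**(b)** Let $X\sim\nu$, let $\theta$ attain the minimum in (10), and put $p=\Pr(X\ge\theta)$. Let $F_1,\dots,F_d$ be independent copies of $G$ on disjoint sets of articles, and set $L=\lceil(p+\delta)d\rceil k$.

By Hoeffding's inequality, except with probability $e^{-2\delta^2d}$ the competitor can afford the hidden set of every topic with $W_i\ge\theta$. Since $G(O)\ge1$,

$$\mathbf E\,OPT(W)\ge d\Bigl(\mathbf E[X\mathbf 1\{X\ge\theta\}]-e^{-2\delta^2d}\max\operatorname{supp}\nu\Bigr).$$

By Lemmas 6 and 7 and the concavity of $\Phi$, the algorithm's expected value is at most

$$d\,\mathbf E[X]\,\bigl(\Phi(p+\delta+1/d)+o(1)\bigr).$$

Take $\delta$ small, then $d$ large, then $k$ large. The ratio falls below $\rho(\nu)+\epsilon$ on average over the hidden sets, and hence for some fixed choice of them.

**(c)** Let $F_i=G_i$, $L=k$, $\hat w=(1,1,1)$ and $w=(\kappa,1,1)$. Then $F(\cdot|\hat w)=G$ and $OPT(w)\ge(2\kappa+e-2)/e$.

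The output has $s\le1$, so by Lemma 7 it has $b\le\delta$ with probability $1-o(1)$. In that case

$$G_1\le\frac{2-(1-\delta)^2}e\le\frac1e+\delta,\qquad G_2\le1-\frac2e,\qquad G_3\le3\delta.$$

Its expected value is therefore at most $(\kappa+e-2)/e+(\kappa+3)\delta+o(1)$. Take $\delta$ small and $k$ large, and fix $O$ by averaging. □

## C Regret Bounds

We use a standard concentration bound. Let $X_1,X_2,\ldots\in[0,1]$ be adapted random variables with conditional means $m_1,m_2,\dots$, and fix $\lambda\in\mathbb R$ and $h>0$. With probability at least $1-e^{-h}$,

$$\lambda\sum_{k\le r}X_k\le(e^\lambda-1)\sum_{k\le r}m_k+h\quad\text{for all } r.\tag{15}$$

This is Ville's inequality for the supermartingale $\exp\bigl(\lambda\sum X_k-(e^\lambda-1)\sum m_k\bigr)$.

Set

$$\lambda=\tfrac12\log(\kappa^*/\sigma^2)>0,\qquad h=\log(3d/\delta),\qquad B=\frac{2\sigma h}{1-e^{-\lambda}}\ge1.$$

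In case (a), the *slots of topic $i$* are the exploration slots that hold an anchor of $i$. In case (b), they are all slots. Let $Z_{t,i}$ be the total marginal coverage of topic $i$ in its slots before day $t$. Let $C_{t,i}$ count the clicks in these slots, where in case (b) only clicks labeled $i$ count. Define

$$u_{t,i}=\min\Bigl\{1,\ \frac{\sigma(\lambda C_{t,i}+h)}{(1-e^{-\lambda})Z_{t,i}}\Bigr\},$$

with the convention that division by zero gives $+\infty$.

**Lemma 8.** *With probability at least $1-2\delta/3$, for all $t$ and $i$,*

$$w_{t,i}\le u_{t,i}\le\kappa^*e^{-\lambda}w_{t,i}+B/Z_{t,i}.$$

*Proof.* Omit the indices $t,i$, and let $M$ be the sum of the conditional means of the click indicators counted in $C$. The fluctuation bound gives $wZ/\sigma\le M\le\sigma wZ$.

Apply (15) with $\lambda$ and with $-\lambda$ for each topic. With the stated probability, at all times,

$$(1-e^{-\lambda})M\le\lambda C+h\le(e^\lambda-1)M+2h.$$

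Multiply by $\sigma/((1-e^{-\lambda})Z)$. The left side becomes $\sigma M/Z\ge w$. The right side becomes at most $\sigma^2e^\lambda w+B/Z$. Finally, $\sigma^2e^\lambda=\kappa^*e^{-\lambda}$ and $w\le1$. □

*Proof of Theorem 5.* Click probabilities are at most $1$, so $OPT_t(w_t)\le L$. Whenever the learner calls TOPICSCHEDULE on day $t$, it uses $\hat w=\alpha u_t$ and $\epsilon_t=1/(2Lt^2)$. The terms $\epsilon_tOPT_t(w_t)$ sum to at most $1$. We work on the event of Lemma 8.

**(a)** Among the articles that cover only topic $i$, the one with the largest coverage is an anchor, so the learner can find one. Anchors of different topics do not affect each other's marginal coverage. The learner can therefore show one anchor of every topic within $\lceil d/L\rceil$ days, at a regret of at most $L\lceil d/L\rceil\le2d$. It repeats this cycle

$$\tau=\Bigl\lceil\frac{B}{\mu(1-e^{-\lambda})}\Bigr\rceil$$

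times, and calls TOPICSCHEDULE on all later days.

On each later day, $w_{t,i}Z_{t,i}\ge\tau\mu/\sigma$. Since $\sigma\le\kappa^*$, this gives $B/Z_{t,i}\le\kappa^*(1-e^{-\lambda})w_{t,i}$. Lemma 8 then yields $\alpha u_t\le w_t\le u_t$, that is, $\hat w\le w_t\le\kappa^*\hat w$. By Theorem 1, the total regret is at most $2d\tau+1=O(dh/\mu)$.

**(b)** The learner calls TOPICSCHEDULE every day. Let $w'_t=\max\{w_t,\alpha u_t\}$ coordinatewise. Then $\hat w\le w'_t\le\kappa^*\hat w$, so Theorem 1 gives

$$\mathbf E_tF_t(A_t|w'_t)\ge(\alpha-\epsilon_t)\,OPT_t(w'_t)\ge(\alpha-\epsilon_t)\,OPT_t(w_t).$$

By Lemma 8, $w'_{t,i}-w_{t,i}\le\min\{1,B/Z_{t,i}\}$. Define

$$X_{t,i}=\min\{1,B/Z_{t,i}\}\,F_{t,i}(A_t)\in[0,1].$$

Then

$$\mathrm{Reg}_G(T)\le1+\sum_i\sum_{t\le T}\mathbf E_tX_{t,i}.$$

We have $Z_{t+1,i}-Z_{t,i}=F_{t,i}(A_t)\le1$ and $\min\{1,B/Z\}\le3B/(Z+2)$. Therefore

$$\sum_{t\le T}X_{t,i}\le3B\int_0^T\frac{dz}{z+1}=3B\log(T+1).$$

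Apply (15) with parameter $-1$ to $(X_{t,i})_t$ for each topic, which fails with total probability at most $\delta/3$. It gives $\alpha\sum_{t\le T}\mathbf E_tX_{t,i}\le\sum_{t\le T}X_{t,i}+h$ for all $T$. Hence

$$\mathrm{Reg}_G(T)\le1+\frac d\alpha\bigl(3B\log(T+1)+h\bigr)=O\bigl(dh\log(T+1)\bigr).\qquad\square$$
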